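# Incremental Refinement within a Factor e/(e−1) of the Quadratic Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mean squared error, the Gaussian test channel describes any source at all resolutions simultaneously, with an additive rate loss of at most 1/2 bit per coordinate. Østergaard and Zamir observed that its multiplicative rate loss, on the other hand, can be arbitrarily large. We ask whether this loss is due to refining incrementally, or to the test channel.

We first show that every source in $\mathbb R^n$ with finite variance has a single nested family of descriptions whose rate is at most $e/(e-1)\approx1.582$ times the rate-distortion function, at every distortion and in every dimension. The family is a limit of greedy schemes, in which each increment is nearly optimal at zero rate for the current posterior. Up to an arbitrarily small error in the factor and in the distortion, the same bound holds for the sum-rate when each increment is sent as several independently encoded descriptions. We then consider real sources with a density and a finite moment of some order above two. For these, additive test channels with freely chosen noise have a bounded multiplicative loss if and only if the source is sub-Gaussian. In particular, the loss is infinite for the Laplacian source, even if the noise is optimized over blocks of any length.

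## I. Introduction

For a source $X\in\mathbb R^n$ and squared error, the rate-distortion function (RDF) is
$$R(D)=\inf\{I(X;Y):\ \mathbb E\|X-Y\|^2\le D\}.\tag{1}$$
The test channels that attain (1) at different distortions need not be refinements of each other. When they are, the source is called successively refinable [1]. The Gaussian source has this property, whereas Chow and Berger [2] showed that a symmetric Gaussian mixture can fail to have it. In general, then, a progressive description must pay some rate loss.

The standard bounds on this loss come from Zamir's additive RDF (ARDF) [3], in which the source is observed in independent noise and then estimated. With Gaussian noise these observations are naturally nested. Lastras and Berger [4] used this to bound the loss by 1/2 bit per coordinate at every stage, and Feng and Effros [5] obtained sharper additive bounds. An additive bound says little, however, when the rate per coordinate is small. Østergaard and Zamir [6] therefore examined the ARDF at low resolution and considered the ratio of the two rates. They pointed out that this multiplicative loss is unbounded over a family of bursty sources. They also showed that low-rate increments can be encoded independently of each other at no first-order cost relative to the ARDF. This idea was developed in [7], where the true RDF is attained for Gaussian and one-sided exponential sources.

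These results leave open how large a multiplicative loss incremental refinement must incur. A generic bound is obtained by concatenating optimal descriptions whose rates grow geometrically. As in online bidding [8], this gives a factor of 4, which becomes $e$ if the offset of the geometric sequence is time-shared. We know of no better guarantee for squared error.

In this paper, we show that the factor $e/(e-1)$ is achievable for every finite-variance source, at all distortions simultaneously. It follows from a more general statement about greedy refinement. Suppose that each increment reduces the distortion per unit rate to within a factor $\kappa$ of the best that is possible for the current posterior. Then, after pruning, the rate is within a factor $\kappa e/(e-1)$ of the RDF at every resolution that the scheme reaches. We also show that the unbounded loss in [6] cannot be removed by changing the noise. For real sources with a density and slightly more than two moments, additive test channels have bounded loss exactly when the source is sub-Gaussian.

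Growing a tree by the ratio of distortion decrease to rate increase is due to Riskin and Gray [9], and the optimal pruning we use is that of Chou, Lookabaugh and Gray [10]. The constant $e/(e-1)$ is familiar from greedy submodular maximization [11], but it has a different role here. An argument of that kind recovers a fraction of the optimal distortion reduction. We need all of it, and we pay in rate instead. What makes this possible is an inequality for the overlap between two descriptions, given in Lemma 2.

## II. Background

All logarithms are natural, and all sources have finite second moment. We write $\mathrm{var}(X|U)=\mathbb E\|X-\mathbb E[X|U]\|^2$ and $D_{\max}=\mathrm{var}(X)$. The *gain* of a description $V$, without and with a previous description $U$, is
$$G(V)=\mathrm{var}(X)-\mathrm{var}(X|V),\qquad G(V|U)=\mathrm{var}(X|U)-\mathrm{var}(X|U,V).$$
Throughout, $c=e/(e-1)$.

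### A. Successive Refinement

Let $D_1>\dots>D_M>0$ and $R_1\le\dots\le R_M$. Suppose there are reconstructions $\hat X_1,\dots,\hat X_M$ such that, for all $j$,
$$\mathbb E\|X-\hat X_j\|^2\le D_j,\qquad I(X;\hat X_1,\dots,\hat X_j)\le R_j.\tag{2}$$
Then the distortions $D_j$ are achievable for i.i.d. copies of $X$ by an $M$-stage code with cumulative rates $R_j$ [1], [12], [13]. We work directly with (2).

### B. The Additive Rate-Distortion Function

For a real source, let $R^{\rm add}(D)=I(X;X+N)$, where $N$ is Gaussian, independent of $X$, and has its variance chosen so that $\mathrm{var}(X|X+N)=D$. This is the ARDF studied in [6]. For $0<D<D_{\max}$ it satisfies
$$R^{\rm add}(D)\le\min\Big\{\tfrac12\ln\frac{D_{\max}}{D},\ R(D)+\tfrac12\ln2\Big\}.\tag{3}$$
The first bound follows from linear estimation and the second from [3].

We also need the ARDF with unrestricted noise. Let $X^k$ consist of $k$ i.i.d. copies of $X$. Let $(N^k,S)$ be independent of $X^k$ and otherwise arbitrary, where $S$ is a time-sharing variable. Define
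$$R^{\rm add*}(D)=\inf\Big\{\tfrac1kI(X^k;X^k+N^k|S):\ \tfrac1k\mathrm{var}(X^k|X^k+N^k,S)\le D\Big\},$$
where the infimum is also over $k$. This class includes entropy-coded lattice quantizers with subtractive dither [14], in any dimension and with any decoder.

### C. The Slope at Zero Rate

Let $\psi(t)=\ln\mathbb Ee^{\langle t,X-\mathbb EX\rangle}$ and
$$\Lambda(X)=\sup_{t\ne0}\frac{4\psi(t)}{\|t\|^2}.\tag{4}$$
The source is sub-Gaussian if $\Lambda(X)<\infty$. For a real source, this is equivalent to a tail bound $\mathbb P(|X|>s)\le Ce^{-s^2/C}$ for some $C$. The following consequence of the Bobkov–Götze duality [15] says that no description gains more than $\Lambda(X)$ per nat.

**Lemma 1.** *If $\Lambda(X)<\infty$, then $G(V)\le\Lambda(X)I(X;V)$ for every $V$. In particular, $D_{\max}-D\le\Lambda(X)R(D)$.*

The bound is approached at low rate by binary test channels that rarely fire. This mechanism goes back to Verdú [16]; see also Wang and Gündüz [17], who derive the zero-rate slope of Gaussian mixtures in this form. The version we need is proved with Lemma 3.

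## III. Incremental Refinements

### A. Multiplicative Rate Loss in Successive Refinement

Our main result is the following.

**Theorem 1.** *Let $X\in\mathbb R^n$ satisfy $\mathbb E\|X\|^2<\infty$. There is a family of reconstructions $\{\hat X_D\}_{D>0}$, jointly distributed with $X$, such that for every $M$, every $D_1>\dots>D_M>0$ and every $j\le M$,*
$$\mathbb E\|X-\hat X_{D_j}\|^2\le D_j,\qquad I(X;\hat X_{D_1},\dots,\hat X_{D_j})\le\frac{e}{e-1}\,R(D_j).$$

**Remark 1.** The additive loss in Theorem 1 is at most $R(D)/(e-1)$. This is smaller than the bound of [4] whenever the RDF is below $(e-1)/2\approx0.859$ bit per coordinate, and it vanishes with the rate, uniformly over sources. By [2], the factor cannot be replaced by 1. We do not claim that $e/(e-1)$ is the best constant.

### B. Greedy Refinement

An *increment* is a test channel with a finite output $V$, together with a cost $\rho>0$ satisfying $\rho\ge I(X;V)$. We call it *$\kappa$-efficient* if
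$$G(V)\ge\frac{\Lambda(X)}{\kappa}\,\rho.\tag{5}$$
By Lemma 1, this requires $\kappa\ge1$ for a nonconstant source.

A *refinement tree* is a finite rooted tree with an increment at each internal node. Starting at the root, the current increment is applied to $X$ with fresh randomness, and its output selects the next node. At each node, the quantities in (5) are computed under the posterior law of $X$ given that node.

A *pruning* is a subtree that contains the root and in which each node keeps all or none of its children. It describes $X$ by the leaf that is reached. Its cost is the expected sum of the costs along the path. By the chain rule, this is at least the mutual information between $X$ and the leaf.

The danger with a greedy increment $V$ is that it may be useless to a better description $U$ that is needed later. The next lemma limits this waste. Either $V$ still reduces the distortion once $U$ is known, or it supplies part of the rate of $U$.

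**Lemma 2.** *If $\Lambda(X)<\infty$, then for any $U$ and $V$,*
$$\sqrt{G(V)}\le\sqrt{G(V|U)}+\sqrt{\Lambda(X)\,I(U;V)}.\tag{6}$$

Applying (6) at every node turns efficiency at zero rate into a guarantee at all rates.

**Theorem 2.** *Consider a refinement tree in which every increment is $\kappa$-efficient, and let $\varepsilon$ be the distortion of the unpruned tree. There are descriptions $\{Z_r\}_{r\ge0}$, each obtained by time-sharing between two prunings, such that:*

1. *$Z_r$ determines $Z_{r'}$ for all $r'\le r$;*
2. *the cost of $Z_r$ is at most $r$;*
3. *$\mathrm{var}(X|Z_r)\le D+\varepsilon$ whenever $D>0$ and $r\ge c\,\kappa\,R(D)$.*

No knowledge of the RDF or of its optimal test channels is needed to grow or to prune the tree.

### C. Unconditional Incremental Refinements

It remains to construct such trees. Following [6], we allow each increment to consist of $L$ descriptions $V=(V_1,\dots,V_L)$ that are generated independently given $X$ and the past. The cost is then the sum-rate $\rho=\sum_jI(X;V_j)$, computed under the current posterior. We call this an *$L$-fold increment*. Ordinary successive refinement is the case $L=1$.

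**Lemma 3.** *Let $X$ take finitely many values, and let $L\ge1$, $\kappa>1$ and $\varepsilon>0$. There is a refinement tree with distortion at most $\varepsilon$ whose increments are $L$-fold and $\kappa$-efficient. Each description is binary, with $\mathbb P(V_j=1|X=x)$ proportional to $e^{\langle t,x\rangle}$ for a vector $t$ that depends on the node.*

**Corollary 1.** *Let $X\in\mathbb R^n$ satisfy $\mathbb E\|X\|^2<\infty$, and let $L\ge1$ and $\epsilon>0$. There is one refinement tree with $L$-fold increments whose nested, time-shared prunings reach distortion at most $D+\epsilon$ at sum-rate at most $(c+\epsilon)R(D)$, for all $D>0$.*

Thus unconditional incremental refinement stays within a universal factor of the true RDF, whatever the source distribution.

### D. Conditions for Bounded Loss of Additive Test Channels

The increments in Lemma 3 are far from additive. We now show that the unbounded loss observed in [6] is not specific to Gaussian noise. The reason is that additive noise cannot separate distant source values without spending rate on nearby ones.

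**Lemma 4.** *Let the real source $X$ have a density, and let $\mathbb E|X|^\alpha<\infty$ for some $2<\alpha\le4$. There is a constant $K$, depending only on $\alpha$ and the law of $X$, such that*
$$D_{\max}-D\le K\,R^{\rm add*}(D)^{\alpha/2-1},\qquad 0<D<D_{\max}.$$

**Theorem 3.** *Let the real source $X$ have a density and a finite absolute moment of some order greater than two. The following are equivalent:*

1. *$X$ is sub-Gaussian;*
2. *$R^{\rm add}(D)/R(D)$ is bounded on $(0,D_{\max})$;*
3. *$R^{\rm add*}(D)/R(D)$ is bounded on $(0,D_{\max})$.*

*If $\mathbb EX^4<\infty$ and $X$ is not sub-Gaussian, then $R^{\rm add*}(D)/R(D)\to\infty$ as $D\to D_{\max}$.*

**Remark 2.** Each Gaussian mixture in [6] is sub-Gaussian, so its loss is finite and diverges only along the family. By Theorem 3, the loss is infinite for a single Laplacian source, for all additive test channels together, and hence also for subtractively dithered lattice quantizers. By Theorem 1, the same source can be refined progressively with a loss factor below 1.582.

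## Appendix

### Proof of Lemma 1

Write $\Lambda=\Lambda(X)$. We may assume $\Lambda>0$, since otherwise $X$ is constant. Let $P$ be the law of $X$, and let $\nu$ be a law with mean $\mathbb EX+\Delta$. The Donsker–Varadhan inequality gives
$$D(\nu\|P)\ge\langle t,\Delta\rangle-\Lambda\|t\|^2/4.$$
Taking $t=2\Delta/\Lambda$ yields $\|\Delta\|^2\le\Lambda D(\nu\|P)$. Apply this to $\nu=P_{X|V=v}$ and average over $v$. ∎

### Proof of Lemma 2

Assume $\mathbb EX=0$, let $Y=\mathbb E[X|U]$, and write $\|\cdot\|_2$ for the $L^2$ norm. We have
$$\mathbb E[X|V]=\mathbb E\big[\mathbb E[X|U,V]-Y\,\big|\,V\big]+\mathbb E[Y|V].$$
The left side has norm $\sqrt{G(V)}$. The first term on the right has norm at most $\|\mathbb E[X|U,V]-Y\|_2=\sqrt{G(V|U)}$.

By Jensen's inequality, $\Lambda(Y)\le\Lambda(X)$. Lemma 1, applied to the source $Y$, therefore gives
$$\|\mathbb E[Y|V]\|_2^2\le\Lambda(X)I(Y;V)\le\Lambda(X)I(U;V).$$
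The triangle inequality completes the proof. ∎

### Proof of Theorem 2

*Step 1: a potential.* For $1\le s\le e$, put
$$a(s)=c(1-1/s),\qquad b(s)=c\ln s,$$
and for $g,i\ge0$ define
$$\Phi(g,i)=\max_{1\le s\le e}\,[a(s)g-b(s)i].$$
Since $0\le a\le1$, $a(e)=1$ and $b(e)=c$, we have
$$\max\{0,\,g-ci\}\le\Phi(g,i)\le g.\tag{7}$$
The derivative of the bracket in $s$ is $c(g-si)/s^2$. Hence $\Phi(g,i)=0$ if $g\le i$. If $g>i>0$, the maximum is attained at $s=\min\{e,g/i\}$.

We claim that for $1<s\le e$ and $z\ge s$, with $a=a(s)$ and $b=b(s)$,
$$\frac{a^2z}{az+b}\le1-\frac1z.\tag{8}$$
This is equivalent to $q(z)\ge0$, where
$$q(z)=(z-1)(az+b)-a^2z^2=a(1-a)z^2+(b-a)z-b.$$
Since $a\le1$ and $b\ge a$, the function $q$ is nondecreasing for $z>0$. Moreover,
$$q(s)=c(s-1)\Big[\ln s-\frac{s-1}{e-1}\Big].$$
The bracket is concave in $s$ and vanishes at $s=1$ and $s=e$. So $q(s)\ge0$, which proves (8).

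*Step 2: induction on the tree.* Fix a price $\lambda>0$ and a test channel $X\to U$ with $I(X;U)<\infty$. Generate $U$ independently of the path through the tree, given $X$.

For a node $w$, let a subscript $w$ denote conditioning on reaching $w$. Let $J_w(\lambda)$ be the largest value of gain minus $\lambda$ times cost over all prunings of the subtree at $w$. At a leaf, $J_w=0$. At an internal node with output $V$ and cost $\rho_w$,
$$J_w(\lambda)=\max\big\{0,\ G_w(V)-\lambda\rho_w+\mathbb E_wJ_{wV}(\lambda)\big\},\tag{9}$$
where $wV$ is the child selected by $V$.

Put $g_w=G_w(U)$ and $i_w=\kappa\lambda I_w(X;U)$. Let $\varepsilon_w$ be the distortion of the unpruned tree conditioned on $w$. We show by induction from the leaves that
$$J_w(\lambda)\ge\Phi(g_w,i_w)-\varepsilon_w.\tag{10}$$
At a leaf, (7) gives $\Phi(g_w,i_w)\le g_w\le\varepsilon_w$, so (10) holds. It also holds at any node with $g_w\le i_w$.

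Now let $w$ be internal with $g_w>i_w$, and let $\Lambda_w$ be the constant (4) of its posterior, which is finite by (5). Put $z=\Lambda_w/(\kappa\lambda)$. Lemma 1 gives $g_w\le z\,i_w$, and so $i_w>0$. The maximizer $s$ in $\Phi(g_w,i_w)$ thus satisfies $1<s\le z$. Let $a=a(s)$ and $b=b(s)$.

The chain rules for the gain and for mutual information, together with the Markov chain $U-X-V$, give
$$\mathbb E_wg_{wV}=g_w-G_w(V)+G_w(V|U),\qquad \mathbb E_wi_{wV}=i_w-\kappa\lambda I_w(U;V).$$
Using the same $s$ at every child, we obtain
$$\mathbb E_w\Phi(g_{wV},i_{wV})\ge\Phi(g_w,i_w)-aG_w(V)+\big[aG_w(V|U)+b\kappa\lambda I_w(U;V)\big].\tag{11}$$
By Lemma 2 and the Cauchy–Schwarz inequality,
$$G_w(V)\le\Big(\frac1a+\frac zb\Big)\big[aG_w(V|U)+b\kappa\lambda I_w(U;V)\big].$$
Substituting this in (11), and then using (8) and (5), gives
$$\Phi(g_w,i_w)-\mathbb E_w\Phi(g_{wV},i_{wV})\le\frac{a^2z}{az+b}\,G_w(V)\le\Big(1-\frac1z\Big)G_w(V)\le G_w(V)-\lambda\rho_w.$$
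Since $\varepsilon_w=\mathbb E_w\varepsilon_{wV}$, the recursion (9) and the induction hypothesis now yield (10).

Write $J$ for $J_w$ at the root. By (10) and (7),
$$J(\lambda)\ge G(U)-c\kappa\lambda I(X;U)-\varepsilon\qquad\text{for all }\lambda>0.\tag{12}$$

*Step 3: nested prunings.* Let
$$\Gamma(r)=\inf_{\lambda>0}\,[J(\lambda)+\lambda r].$$
This is the least concave nondecreasing function lying above the finitely many (cost, gain) pairs of the prunings. It is piecewise linear and continuous, and $\Gamma(0)=0$. By (12), $\Gamma(r)\ge G(U)-\varepsilon$ whenever $r\ge c\kappa I(X;U)$. Optimizing over $U$ and using continuity gives
$$\Gamma(r)\ge D_{\max}-D-\varepsilon\qquad\text{if }r\ge c\kappa R(D).\tag{13}$$

Let $T_\lambda$ be the pruning that, starting from the root, keeps the children of $w$ exactly when $J_w(\lambda)>0$. It attains $J(\lambda)$. Each $J_w$ is nonincreasing, so $T_\lambda$ grows as $\lambda$ decreases. Each vertex of $\Gamma$ is the unique optimal (cost, gain) pair for some $\lambda$. Hence the vertices are realized by nested prunings $T_0\subset\dots\subset T_m$, with costs $0=r_0<\dots<r_m$.

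Let $S$ be uniform on $[0,1]$ and independent of everything else. For $r=(1-\theta)r_k+\theta r_{k+1}$ with $0\le\theta<1$, let $Z_r$ consist of $S$ and a node. The node is the leaf reached in $T_{k+1}$ if $S<\theta$, and the leaf reached in $T_k$ otherwise. For $r\ge r_m$, use $S$ and the leaf of $T_m$. All these leaves are read from a single run through the tree.

The descriptions $Z_r$ are nested, have cost at most $r$, and have gain $\Gamma(r)$. The theorem follows from (13). ∎

### Proof of Lemma 3

Let $\mathcal X$ be the finite support of $X$, and let $d$ be its diameter. For a law $P$ on $\mathcal X$, write $\psi_P$ and $\Lambda(P)$ for the quantities in (4).

First, $\Lambda(P)$ is continuous in $P$. To see this, take a unit vector $u$ and $r>0$. By Taylor's formula,
$$\frac{4\psi_P(ru)}{r^2}=4\int_0^1(1-\theta)\,v_P(\theta r,u)\,d\theta,$$
where $v_P(r,u)$ is the variance of $\langle u,X\rangle$ under the law proportional to $e^{r\langle u,x\rangle}P(x)$. The right side is jointly continuous in $(P,u,r)$, including at $r=0$. It is also at most $4d/r$. So $\Lambda$ is a uniform limit of suprema over compact sets of $(u,r)$, and is therefore continuous.

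Next, let $P$ have positive variance. Choose $t$ such that
$$\Lambda':=4\psi_P(t)/\|t\|^2>\Lambda(P)/\kappa.$$
Put $f(x)=e^{\langle t,x\rangle}/\mathbb E_Pe^{\langle t,X\rangle}$ and $\nu=fP$. Let $\Delta$ be the mean of $\nu$ minus the mean of $P$. Then
$$0<D(\nu\|P)=\langle t,\Delta\rangle-\Lambda'\|t\|^2/4\le\|\Delta\|^2/\Lambda'.$$
Let $V_1,\dots,V_L$ be independent given $X$, with $\mathbb P(V_j=1|X=x)=\tau f(x)$. For small $\tau$ this defines a channel on all of $\mathcal X$. The posterior given $V_j=1$ is $\nu$, and the posterior given $V_j=0$ is $(P-\tau\nu)/(1-\tau)$. Hence
$$\rho=L\tau D(\nu\|P)+O(\tau^2).$$
Each of the $L$ outputs with exactly one nonzero entry has probability $\tau+O(\tau^2)$ and shifts the mean by $\Delta+O(\tau)$. Hence
$$G(V)\ge L\tau\|\Delta\|^2+O(\tau^2).$$
For small $\tau$, therefore, $G(V)>\Lambda(P)\rho/\kappa>0$. By continuity, the same channel is $\kappa$-efficient on a neighborhood of $P$, with gain bounded away from zero there.

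The set $\mathcal K$ of laws on $\mathcal X$ with variance at least $\varepsilon/2$ is compact. So there is a $\delta>0$ such that every $P\in\mathcal K$ has a $\kappa$-efficient $L$-fold increment with gain at least $\delta$.

Grow the tree by applying such an increment whenever the posterior lies in $\mathcal K$, up to depth $H$. Let $\pi$ be the probability of reaching depth $H$ with a posterior still in $\mathcal K$. Each level contributes a gain of at least $\delta\pi$, so $H\delta\pi\le D_{\max}$. The distortion of the tree is at most $\varepsilon/2+\pi d^2$, which is at most $\varepsilon$ for large $H$. ∎

### Proof of Corollary 1

Given $\eta>0$, choose a finite partition of $\mathbb R^n$ such that the conditional mean $\bar X$ of $X$ given its cell satisfies $\|X-\bar X\|_2\le\eta$. By data processing and the triangle inequality, the RDF of $\bar X$ at distortion $(\sqrt D+\eta)^2$ is at most $R(D)$.

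Apply Lemma 3 and Theorem 2 to $\bar X$. The resulting descriptions depend on $X$ only through $\bar X$. Their costs are therefore the same for $X$ as for $\bar X$, and
$$\mathrm{var}(X|Z_r)=\|X-\bar X\|_2^2+\mathrm{var}(\bar X|Z_r).$$
At $r=c\kappa R(D)$, the distortion is thus at most
$$\eta^2+(\sqrt D+\eta)^2+\varepsilon.$$
Take $\kappa-1$, $\eta$ and $\varepsilon$ small. The claim then holds uniformly for $D\le D_{\max}$, and it is trivial for larger $D$. ∎

### Proof of Theorem 1

Apply Corollary 1 with $L=1$ and $\epsilon=1/k$. For each positive rational $q$, let $Y_q^k$ be the conditional mean of $X$ given the description that the corollary provides for distortion $q$. Since the descriptions are nested, every finite set $F$ of rationals in $[q,\infty)$ satisfies
$$\mathbb E\|X-Y_q^k\|^2\le q+1/k,\qquad I\big(X;(Y^k_{q'})_{q'\in F}\big)\le(c+1/k)R(q).$$
The second moments of the $Y_q^k$ are bounded by $\mathbb E\|X\|^2$. Hence the laws of $(X,(Y_q^k)_q)$ are tight in a countable product of copies of $\mathbb R^n$. Let $(X,(Y_q)_q)$ be a subsequential limit in law.

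Both the distortion and the mutual information are lower semicontinuous under weak convergence. With $\mathcal F_q=\sigma(Y_{q'}:q'\ge q)$, it follows that
$$\mathrm{var}(X|\mathcal F_q)\le q,\qquad I(X;\mathcal F_q)\le cR(q).$$

For $D>0$, define
$$\hat X_D=\mathbb E\Big[X\,\Big|\,\bigcap_{q<D}\mathcal F_q\Big].$$
Reverse martingale convergence as $q\uparrow D$ gives $\mathbb E\|X-\hat X_D\|^2\le D$.

If $q<D_j$, then $\hat X_{D_1},\dots,\hat X_{D_j}$ are all $\mathcal F_q$-measurable, so their mutual information with $X$ is at most $cR(q)$. The function $R$ is convex and finite, hence continuous, on $(0,\infty)$. Letting $q\uparrow D_j$ proves the theorem. ∎

### Proof of Lemma 4

Put $\beta=\alpha/2-1\in(0,1]$. We first treat one sample. Let $Y=X+N$, with $N$ arbitrary and independent of $X$, and suppose $I=I(X;Y)<\infty$.

Let $h(t)$ be the Hellinger distance between the laws of $N$ and $N+t$, normalized so that $h^2\le2$. By translation invariance, $h$ is even and $h(t+u)\le h(t)+h(u)$.

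Let $\ell(x,y)$ be the density of $P_{XY}$ with respect to $P_X\times P_Y$. Let $X'$ be an independent copy of $X$, and put $W=X-X'$. In the next two displays, $X$, $X'$ and $Y$ are taken to be independent, and we write $\ell=\ell(X,Y)$ and $\ell'=\ell(X',Y)$. Since the squared Hellinger distance is at most the divergence,
$$\mathbb Eh(W)^2=\mathbb E(\sqrt\ell-\sqrt{\ell'})^2\le2\,\mathbb E(\sqrt\ell-1)^2\le2I.\tag{14}$$
The posterior mean at $y$, minus $\mathbb EX$, equals $\frac12\mathbb E[W(\ell-\ell')|Y=y]$. Also, $\mathbb E[(\sqrt\ell+\sqrt{\ell'})^2|Y]\le4$. The Cauchy–Schwarz inequality therefore gives
$$G(Y)\le\mathbb E\big[W^2(\sqrt\ell-\sqrt{\ell'})^2\big]=\mathbb E[W^2h(W)^2].\tag{15}$$

Let $f$ be the density of $X$. The density of $W$ dominates the autocorrelation of $\min\{f,1\}$, which is continuous and positive at zero. So it is at least some $\gamma>0$ on an interval $[-2\delta,2\delta]$. For $|t|\le\delta$, subadditivity and (14) give
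$$h(t)^2\le\frac1{\delta}\int_{-\delta}^{\delta}\big[h(u)^2+h(t-u)^2\big]du\le\frac2\delta\int_{-2\delta}^{2\delta}h(u)^2du\le\frac{4I}{\delta\gamma}.$$
Using subadditivity again, we get $h(t)^2\le K_1(1+t^2)I$ for all $t$, where $K_1$ depends only on $f$. Since also $h^2\le2$,
$$h(t)^2\le2\big(K_1(1+t^2)I\big)^\beta.$$
Substituting this in (15) yields
$$G(Y)\le KI^\beta,\qquad K=2K_1^\beta\,\mathbb E[W^2(1+W^2)^\beta]<\infty.\tag{16}$$

Now let $Y^k=X^k+N^k$, and put $T_j=(S,(Y_i)_{i\ne j})$. The sample $X_j$ is independent of $(N_j,T_j)$. Given $T_j$, the channel from $X_j$ to $Y_j$ is therefore additive, and its input has the law of $X$. By (16) and Jensen's inequality,
$$D_{\max}-\mathrm{var}(X_j|Y^k,S)\le K\,I(X_j;Y_j|T_j)^\beta=K\,I(X_j;Y^k|S)^\beta.$$
The samples are independent, so $\sum_jI(X_j;Y^k|S)\le I(X^k;Y^k|S)$. Averaging over $j$ and using the concavity of $r\mapsto r^\beta$ proves the lemma. ∎

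### Proof of Theorem 3

*1) implies 2).* Write $\Lambda=\Lambda(X)$. If $D\ge D_{\max}/2$, then (3) and Lemma 1 give
$$R^{\rm add}(D)\le\frac{D_{\max}-D}{D_{\max}}\le\frac{\Lambda}{D_{\max}}R(D).$$
If $D<D_{\max}/2$, then Lemma 1 gives $R(D)\ge D_{\max}/(2\Lambda)$. The second bound in (3) then yields
$$R^{\rm add}(D)\le\Big(1+\frac{\Lambda\ln2}{D_{\max}}\Big)R(D).$$

*2) implies 3).* This holds because $R^{\rm add*}\le R^{\rm add}$.

*3) implies 1).* Assume $\mathbb EX=0$. For $s>0$, let $p=\mathbb P(X>s)$, and suppose $p>0$. The indicator of $\{X>s\}$ has gain at least $s^2p$ and entropy at most $p\ln(e/p)$. Hence
$$R(D_{\max}-s^2p)\le p\ln(e/p).\tag{17}$$
The same holds with $p=\mathbb P(X<-s)$.

Suppose that 3) holds, and that $\mathbb E|X|^\alpha<\infty$ with $2<\alpha\le4$. Lemma 4 and (17) give, for both tails,
$$s^2p\le K'\big(p\ln(e/p)\big)^{\alpha/2-1},\tag{18}$$
with $K'$ independent of $s$. If $\alpha<4$, then (18) implies that all moments of order below $4/(4-\alpha)$ are finite.

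Let $\alpha^*>2$ be the supremum of the orders of the finite moments, and let $\alpha\uparrow\min\{\alpha^*,4\}$. If $\alpha^*<4$, we obtain $\alpha^*\ge4/(4-\alpha^*)$. This says that $(\alpha^*-2)^2\le0$, which is impossible. So $\alpha^*\ge4$, and the same limit then shows that all moments are finite. Taking $\alpha=4$ in (18) gives $p\le e^{1-s^2/K'}$. Thus $X$ is sub-Gaussian.

Finally, suppose that $\mathbb EX^4<\infty$ and $X$ is not sub-Gaussian. Then $\ln(e/p)/s^2$ takes arbitrarily small values for at least one tail. By (17), the infimum of $R(D)/(D_{\max}-D)$ is zero. By convexity, this infimum is also the limit as $D\to D_{\max}$. On the other hand, Lemma 4 with $\alpha=4$ gives $R^{\rm add*}(D)\ge(D_{\max}-D)/K$. Hence $R^{\rm add*}(D)/R(D)\to\infty$. ∎
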